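# On Equilibrium Problems and Minimax Theorems without Convexity: The Definable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which conditions on the homotopy types of individual level sets can replace quasi-convexity and quasi-concavity in the minimax theorem, for functions on a product of Euclidean balls that are definable (for instance, semialgebraic) and lower semicontinuous in each variable separately. A class of homotopy types containing that of a point will do if and only if, for some prime $p$, all its members have Euler characteristic congruent to $1$ modulo $p$. We prove corresponding existence theorems for equilibrium problems. Examples show that the minimax theorem fails, even for contractible level sets, if definability is dropped or if the semicontinuity assumptions are replaced by Sion's.

## 0. INTRODUCTION

Given a set $X$ and a function $\psi\colon X\times X\to\mathbb R$, the *equilibrium problem* of Blum and Oettli [1] asks for

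(EP) $\hat x\in X$ such that $\psi(\hat x,z)\ge 0$ for all $z\in X$.

The related *minimax problem* asks whether a function $f\colon X\times Y\to\mathbb R$ satisfies

(MP) $\displaystyle\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)$.

Lin and Park [9] solved (EP) and its constrained forms under two kinds of hypotheses. The first kind, in the line of the Fan–Browder theorem [2], requires semicontinuity in only one variable at a time, but needs a convexity structure. The second kind, in the line of Eilenberg and Montgomery [5], admits acyclic sets, but needs semicontinuity in all variables jointly. Minimax theory is divided in the same way between the theorems of Sion [13] and Debreu [3].

This raises the question whether one can give up convexity and joint semicontinuity together, and assume only that each level set is topologically simple. The results of this type known to us put conditions on intersections of several level sets [6, 8], or require one variable to range over an interval [11].

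In this paper, we answer the question for *definable* functions, a class containing all semialgebraic ones. Let $X$ and $Y$ be Euclidean balls and let $f$ be definable and lower semicontinuous in each variable separately. We show that (MP) holds if, for some prime $p$, all nonempty sets
$$\{x: f(x,y)>c\}\qquad\text{and}\qquad\{y: f(x,y)\le c\}$$
have Euler characteristic congruent to $1$ modulo $p$ (Theorem 4). For example, it is enough that they be acyclic, or that their Euler characteristics be odd. They need not be connected.

Conversely, every class of homotopy types that contains the point and guarantees (MP) for such functions satisfies a congruence of this form (Theorem 6). There are parallel results for (EP). They all rest on a counting formula (Theorem 1), which also gives the Euler characteristic of the solution set modulo $p$.

No fixed point or selection theorem is used. Indeed, Section 6 shows that the corresponding extensions of the Fan–Browder theorem and of Nash's theorem are false. It also shows that definability cannot be omitted under separate semicontinuity. We have not settled whether it can be omitted for separately *continuous* functions with acyclic level sets.

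## 1. PRELIMINARIES

Fix an o-minimal structure on the real field [4]. A subset of $\mathbb R^n$ is *definable* if it belongs to this structure, and a function or multimap is definable if its graph is. Semialgebraic sets are always definable, and the reader may take the two words as synonyms. Definable functions need not be continuous.

The spaces $X$ and $Y$ are always nonempty. We abbreviate lower and upper semicontinuous to l.s.c. and u.s.c. The *fibers* of a multimap $F\colon X\multimap Y$ are the sets $F^-(y)=\{x: y\in F(x)\}$.

A definable set $A$ has finite dimensional rational singular homology. Its *Euler characteristic* is
$$\chi(A)=\sum_i(-1)^i\dim H_i(A;\mathbb Q),$$
so that $\chi(\emptyset)=0$. The set $A$ is also a finite disjoint union of cells $C$, and the number
$$e(A)=\sum_C(-1)^{\dim C}$$
does not depend on the decomposition. The two numbers may differ: an open interval has $\chi=1$ and $e=-1$.

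We need the following facts.

**THEOREM 0** [4, Chaps. 4, 8, 9].

(a) *The number $e$ is additive on disjoint unions and invariant under definable bijections. If $G\subset X\times Y$ is definable, with sections $G^y\subset X$, then $e(G^y)$ takes finitely many values, each on a definable set, and*
$$e(G)=\sum_k k\,e(\{y: e(G^y)=k\}).$$

(b) *If $X$ is compact and definable and $U\subset X$ is definable, then some definable homeomorphism of $X$ onto a finite simplicial complex takes $U$ onto a union of open simplices. In particular, $e(X)=\chi(X)$.*

(c) *Two definable sets with the same dimension and the same value of $e$ admit a definable bijection.*

(d) *If $g\colon X\to\mathbb R$ is continuous and definable and $c\in\mathbb R$, then $g$ is a trivial fibration over $(c,c+\varepsilon]$ for all small $\varepsilon>0$.*

A function $h\colon X\to\mathbb Z$ is *constructible* if it takes finitely many values, each on a definable set. Following Viro [14] and Schapira [12], put
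$$\int_X h\,de=\sum_k k\,e(h^{-1}(k)).$$
This integral is $\mathbb Z$-linear, so it preserves congruences. By Theorem 0(a), it obeys Fubini's rule: the partial integrals of a constructible function on $X\times Y$ are constructible, and the two iterated integrals agree.

Let $p$ be a prime. We say that a definable set is *of class $\mathcal E_p$* if it is empty or its Euler characteristic is congruent to $1$ modulo $p$. Convex, contractible, and acyclic definable sets are of class $\mathcal E_p$ for every $p$.

## 2. A COUNTING FORMULA AND A FAN–BROWDER TYPE ALTERNATIVE

We first express the Euler characteristic of an open set as an integral. For a locally compact definable set $X$, let
$$\omega_X(x)=\sum_i(-1)^i\dim H_i(X,X\setminus\{x\};\mathbb Q).$$
This is the dual of the constant function $1$ in the sense of [12]. The following lemma is a known consequence of that duality, and we include a direct proof.

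**LEMMA 1.** *Let $X$ be a locally compact definable set. Then $\omega_X$ is constructible, and*
$$\int_U\omega_X\,de=\chi(U)$$
*for every definable open subset $U$ of $X$.*

*Proof.* The function $\omega_X$ is invariant under homeomorphisms, and by excision it is unchanged on passing to an open subset. Applying $x\mapsto x/(1+|x|)$, we may suppose that $X$ is bounded. Being locally compact, $X$ is then open in its compact definable closure. So it suffices to treat compact $X$.

By Theorem 0(b), we may regard $X$ as a finite complex and $U$ as a union of open simplices. Let $x$ lie in the open simplex $\sigma$. The complement of the open star of $\sigma$ is a deformation retract of $X\setminus\{x\}$. Hence $H_*(X,X\setminus\{x\})$ is computed by the chain complex spanned by the simplices $\tau\ge\sigma$, and
$$\omega_X(x)=\sum_{\tau\ge\sigma}(-1)^{\dim\tau}=(-1)^{\dim\sigma}\bigl(1-\chi(\operatorname{Lk}\sigma)\bigr).$$
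Thus $\omega_X$ is constructible, and
$$\int_U\omega_X\,de=\sum_{\sigma\subset U}\bigl(1-\chi(\operatorname{Lk}\sigma)\bigr).\tag{1}$$

Since $X\setminus U$ is a subcomplex, $U$ deformation retracts onto the subcomplex $L$ of the barycentric subdivision spanned by the barycenters lying in $U$. Since $U$ is open, the $k$-simplices of $L$ are exactly the chains $\sigma_0<\dots<\sigma_k$ with $\sigma_0\subset U$.

Fix $\sigma_0=\sigma$. There is one such chain with $k=0$, and those with $k\ge1$ correspond to the $(k-1)$-simplices of the barycentric subdivision of $\operatorname{Lk}\sigma$. Together they contribute $1-\chi(\operatorname{Lk}\sigma)$ to $\chi(L)$. So the right side of (1) equals $\chi(L)=\chi(U)$. ∎

For $G\subset X\times Y$, write
$$A(y)=\{x\in X:(x,y)\in G\},\qquad B(x)=\{y\in Y:(x,y)\notin G\}.$$

**THEOREM 1.** *Let $X$ be a locally compact definable set, $Y$ a definable set, and $G\subset X\times Y$ a definable set such that*

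(i) *$A(y)$ is open in $X$ for each $y\in Y$; and*

(ii) *$B(x)$ is compact for each $x\in X$.*

*Then $y\mapsto\chi(A(y))$ and $x\mapsto\chi(B(x))$ are constructible, and*
$$\int_Y\chi(A(y))\,de+\int_X\chi(B(x))\,\omega_X(x)\,de=\chi(X)\,e(Y).\tag{2}$$

*Proof.* Split the constructible function $(x,y)\mapsto\omega_X(x)$ as
$$\omega_X=\omega_X\mathbf 1_G+\omega_X(1-\mathbf 1_G).$$
By Lemma 1, the integral of the left side over $X\times Y$ is $\chi(X)e(Y)$.

Integrate the first summand first in $x$. By (i) and Lemma 1, this gives $\chi(A(y))$.

Integrate the second summand first in $y$. This gives $\omega_X(x)\,e(B(x))$, and $e(B(x))=\chi(B(x))$ by (ii).

Both assertions now follow from Fubini's rule. ∎

From Theorem 1, we obtain the following alternative.

**THEOREM 2.** *Under the hypotheses of Theorem 1, suppose that, for some prime $p$, the set $X$ and all the sets $A(y)$ and $B(x)$ are of class $\mathcal E_p$. Then exactly one of the following holds:*

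(1) *there is an $\hat x\in X$ with $B(\hat x)=\emptyset$;*

(2) *the set $Y_0=\{y\in Y: A(y)=\emptyset\}$ is nonempty.*

*In the second case, $Y_0$ is compact and $\chi(Y_0)\equiv1\pmod p$.*

*Proof.* If $B(\hat x)=\emptyset$, then $\hat x\in A(y)$ for every $y$. So the two cases exclude each other.

Suppose that every $B(x)$ is nonempty. The set $Y_0=\bigcap_xB(x)$ is compact and definable. Modulo $p$, we have
$$\chi(X)\equiv1,\qquad\chi(B(x))\equiv1,\qquad\chi(A(y))\equiv1-\mathbf 1_{Y_0}(y).$$
Since $\int_X\omega_X\,de=\chi(X)$, the formula of Theorem 1 gives
$$e(Y)-e(Y_0)+1\equiv e(Y).$$
Therefore $\chi(Y_0)=e(Y_0)\equiv1$, and in particular $Y_0\ne\emptyset$. ∎

The formula also gives information when $\chi(X)$ is arbitrary.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, let $Y$ be compact, and suppose that $\chi(A(y))=a$ and $\chi(B(x))=b$ for all $x$ and $y$. Then*
$$(\chi(X)-a)(\chi(Y)-b)=ab.$$
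*In particular, $a=b=1$ is possible only if $\chi(X)=\chi(Y)\in\{0,2\}$.*

*Proof.* Formula (2) reads $a\chi(Y)+b\chi(X)=\chi(X)\chi(Y)$. ∎

*Remarks.* 1. Both exceptional values occur: take $X=Y=S^n$ and $G=\{\langle x,y\rangle>0\}$.

2. If $X$ and all the nonempty sets $A(y)$, $B(x)$ in Theorem 2 have Euler characteristic $1$, then every prime may be used. Hence $\chi(Y_0)=1$ in the second case.

3. If $X$ is compact and all the sets $A(y)$ are closed instead of open, then (2) holds with $\omega_X$ replaced by $1$. Theorem 2 follows as before.

4. The use of the Euler characteristic to prove intersection theorems for convex sets is classical; see Klee [7].

## 3. EQUILIBRIUM AND GENERALIZED QUASI-EQUILIBRIUM PROBLEMS

In this section, the underlying spaces carry no convexity structure.

**THEOREM 3.** *Let $X$ be a locally compact definable set of class $\mathcal E_p$, and let $\psi\colon X\times X\to\mathbb R$ be a definable function such that*

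(i) *for each $x\in X$, the set $\{z:\psi(x,z)<0\}$ is open and of class $\mathcal E_p$;*

(ii) *for each $z\in X$, the set $\{x:\psi(x,z)\ge0\}$ is compact and of class $\mathcal E_p$; and*

(iii) *the sets in* (ii) *are nonempty, as is the case if $\psi(z,z)\ge0$ for all $z$.*

*Then* (EP) *has a solution. The solution set is compact, and its Euler characteristic is congruent to $1$ modulo $p$.*

*Proof.* Apply Theorem 2 to $G=\{(z,x):\psi(x,z)<0\}$. Condition (iii) rules out the first case, and the set in the second case is the solution set of (EP). ∎

*Remark.* In [9, Corollary 2], the sets in (i) are $G$-convex, and the sets in (ii) need only be closed in a compact $G$-convex space. Theorem 3 does not contain that result. It removes the convexity structure at the cost of definability, openness in (i), and the congruence in (ii). Example 1 shows that this last condition cannot be omitted.

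The same argument covers generalized quasi-equilibrium problems.

**COROLLARY 2.** *Let $X$ be as in Theorem 3 and let $Y$ be definable. Let $S\colon X\multimap X$ and $T\colon X\multimap Y$ be definable multimaps with nonempty values, let $W$ be the graph of $T$, and let $\phi\colon W\times X\to\mathbb R$ be definable. For $w=(x,y)\in W$, put*
$$P(w)=\begin{cases}\{z\in S(x):\phi(x,y,z)<0\}&\text{if }x\in\overline{S(x)},\\ S(x)&\text{otherwise.}\end{cases}$$
*Suppose that*

(i) *each $P(w)$ is open in $X$ and of class $\mathcal E_p$;*

(ii) *each $W\setminus P^-(z)$ is compact and of class $\mathcal E_p$; and*

(iii) *$\phi(x,y,x)\ge0$ for all $(x,y)\in W$.*

*Then there exist $\hat x\in\overline{S(\hat x)}$ and $\hat y\in T(\hat x)$ such that*
$$\phi(\hat x,\hat y,z)\ge0\qquad\text{for all }z\in S(\hat x).$$

*Proof.* Let $z\in X$ and $y\in T(z)$. Then $z\notin P(z,y)$: this follows from (iii) if $z\in\overline{S(z)}$, and is clear otherwise. So the sets in (ii) are nonempty.

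Theorem 2, applied to $\{(z,w):z\in P(w)\}\subset X\times W$, gives a point $\hat w=(\hat x,\hat y)$ with $P(\hat w)=\emptyset$. Since $S(\hat x)\ne\emptyset$, this point is a solution. ∎

*Remark.* Unlike [9, Corollary 5], this does not ask for a continuous selection of $T$.

## 4. MINIMAX THEOREMS

We now come to (MP).

**THEOREM 4.** *Let $X$ be a locally compact definable set of class $\mathcal E_p$, let $Y$ be definable, and let $f\colon X\times Y\to\mathbb R$ be a definable function such that*

(i) *$f(\cdot,y)$ is l.s.c. for each $y\in Y$;*

(ii) *$\{y:f(x,y)\le c\}$ is compact for each $x\in X$ and $c\in\mathbb R$; and*

(iii) *all the sets $\{x:f(x,y)>c\}$ and $\{y:f(x,y)\le c\}$ are of class $\mathcal E_p$.*

*Then* (MP) *holds. If the common value $v$ is finite, then*
$$Y^*=\{y\in Y: f(x,y)\le v\text{ for all }x\in X\}$$
*is compact and $\chi(Y^*)\equiv1\pmod p$.*

*Proof.* By (ii), each $f(x,\cdot)$ attains its minimum. Put $v=\sup_x\min_yf(x,y)$. We always have $v\le\inf_y\sup_xf(x,y)$, so there is nothing to prove if $v=+\infty$.

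Otherwise let $G=\{f>v\}$. The hypotheses of Theorem 2 hold, and every $B(x)$ is nonempty because $\min_yf(x,y)\le v$. Hence $Y^*=Y_0$ is a nonempty compact set with $\chi(Y^*)\equiv1$. Any point of $Y^*$ gives $\inf_y\sup_xf(x,y)\le v$. ∎

Note that (iii) is used only at the level $c=v$.

**COROLLARY 3.** *Let $X$ and $Y$ be compact definable sets, and let $f\colon X\times Y\to\mathbb R$ be definable and continuous in each variable separately. Suppose that all the sets*
$$\{x:f(x,y)\ge c\}\qquad\text{and}\qquad\{y:f(x,y)\le c\}$$
*are of class $\mathcal E_p$. Then $f$ has a saddle point, and the set of saddle points has Euler characteristic congruent to $1$ modulo $p$.*

*Proof.* Taking $|c|$ large shows that $X$ and $Y$ are of class $\mathcal E_p$. Fix $y$ and $c$. By Theorem 0(d), the set $\{x:f(x,y)>c\}$ deformation retracts onto $\{x:f(x,y)\ge c+\varepsilon\}$ for small $\varepsilon>0$, so it is of class $\mathcal E_p$. The same is true of each set $\{y:f(x,y)<c\}$.

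Hence Theorem 4 applies both to $f$ and to $(y,x)\mapsto-f(x,y)$. The value $v$ is finite, since it lies between $\min_yf(x_0,y)$ and $\max_xf(x,y_0)$ for any $x_0,y_0$. Thus $Y^*$ and
$$X^*=\{x: f(x,y)\ge v\text{ for all }y\}$$
both have Euler characteristic congruent to $1$. The set of saddle points is $X^*\times Y^*$. ∎

*Remarks.* 1. The topological minimax theorems of Debreu [3] and McClendon [10] are obtained from fixed point theory and use joint continuity or joint semicontinuity.

2. The hypotheses of Corollary 3 do not force joint continuity. Let $X=Y$ be the closed unit disc in $\mathbb C$. Put $\zeta=(|x|-\frac12)+i(|y|-\frac12)$ and $\theta=\zeta^4/|\zeta|^4$, with $\theta=1$ when $\zeta=0$. Then
$$f(x,y)=\operatorname{Re}(\theta x\bar y)-|x|^2+|y|^2$$
is semialgebraic and separately, but not jointly, continuous. The homeomorphisms $x\mapsto\theta x$ and $y\mapsto\bar\theta y$ take the level sets in Corollary 3 onto convex sets.

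3. Even when $f$ is jointly continuous, the usual fixed point argument does not apply, because the Eilenberg–Montgomery theorem fails for values with $\chi=1$. On $[-2,2]^2$, let $F(x)=\{(1,0)\}$ for $x_1<0$ and $F(x)=\{(-1,0)\}$ for $x_1>0$. For $x_1=0$, let $F(x)$ consist of these two points and a fixed polygonal figure eight lying in $\{x_1>1\}$. Then $F$ has closed graph, all its values have $\chi=1$, and it has no fixed point.

When one variable does range over a convex set, that set may be infinite dimensional, and nothing need be assumed about $\chi(X)$.

**THEOREM 5.** *Let $X$ be a compact definable set, $Y$ a convex subset of a real vector space, and $f\colon X\times Y\to\mathbb R$ a function such that*

(i) *$f$ is continuous in $x$ and quasi-convex in $y$;*

(ii) *for all $y_0,\dots,y_k\in Y$, the function $(x,t)\mapsto f(x,\sum t_iy_i)$ on $X\times\Delta_k$ is definable and l.s.c. in $t$, where $\Delta_k$ is the standard simplex; and*

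(iii) *for each $c\in\mathbb R$, there are a prime $p$ and an integer $a\not\equiv0\pmod p$ such that every nonempty set $\{x:f(x,y)>c\}$ has Euler characteristic congruent to $a$ modulo $p$.*

*Then* (MP) *holds.*

*Proof.* Let $c>\sup_x\inf_yf(x,y)$. The open sets $\{x:f(x,y)<c\}$ cover $X$, so those given by some $y_0,\dots,y_k$ already do. Apply Theorem 1 to
$$G=\Bigl\{(x,t)\in X\times\Delta_k: f\Bigl(x,\sum t_iy_i\Bigr)>c\Bigr\}.$$
Every $B(x)$ is nonempty, compact, and convex, and $e(\Delta_k)=1$. So (2) reduces to
$$\int_{\Delta_k}\chi(A(t))\,de=0.$$
If no $A(t)$ were empty, this would give $a\equiv0\pmod p$. Hence some $A(t)$ is empty, and $\inf_y\sup_xf(x,y)\le c$. ∎

*Remark.* This may be compared with Ricceri's theorems [11], in which $Y$ is an interval, the level sets in $X$ are connected, and no definability is needed.

## 5. THE HOMOTOPY TYPES THAT CAN REPLACE CONVEXITY

We now show that the congruence is necessary. Let $\mathcal A$ be a class of homotopy types of nonempty compact polyhedra that contains the type of a point. We say that a set is *of type $\mathcal A$* if it is empty or its homotopy type belongs to $\mathcal A$.

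**THEOREM 6.** *The following are equivalent:*

(a) *There is a prime $p$ such that $\chi(K)\equiv1\pmod p$ for all $K\in\mathcal A$.*

(b) (MP) *holds whenever $X$ and $Y$ are closed Euclidean balls, $f$ is definable and l.s.c. in each variable separately, and all the sets $\{x:f(x,y)>c\}$ and $\{y:f(x,y)\le c\}$ are of type $\mathcal A$.*

(c) (EP) *has a solution whenever $X$ is a closed Euclidean ball, $\psi$ is definable and u.s.c. in each variable separately, all the sets $\{z:\psi(x,z)<0\}$ are of type $\mathcal A$, and all the sets $\{x:\psi(x,z)\ge0\}$ are nonempty and of type $\mathcal A$.*

*Proof.* By Theorems 4 and 3, (a) implies (b) and (c). Suppose that (a) fails. We construct semialgebraic counterexamples to (b) and (c).The integers $\chi(K)-1$, $K\in\mathcal A$, generate $\mathbb Z$. Allowing repetitions, we can therefore choose polyhedra $K_1,\dots,K_r$ of type $\mathcal A$ and signs $\varepsilon_i=\pm1$ with
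$$\sum_{i=1}^r\varepsilon_i\bigl(\chi(K_i)-1\bigr)=1.\tag{3}$$
Choose an odd $N$ so large that every $K_i$ embeds as a polyhedron in $\mathbb R^{N-2}$, and let $Y$ be the closed unit ball of $\mathbb R^N$.

Take pairwise disjoint sets $\Lambda_i\subset\mathbb R$, where $\Lambda_i$ is a point if $\varepsilon_i=1$ and a bounded open interval if $\varepsilon_i=-1$. Thus $e(\Lambda_i)=\varepsilon_i$. After scaling, the disjoint sets
$$Z_i=K_i\times\Lambda_i\times\{0\}$$
lie in $Y$.

Pick $k_i\in K_i$. Define $q\colon Y\to Y$ by $q(k,\lambda,0)=(k_i,\lambda,0)$ on $Z_i$ and by $q(y)=y$ elsewhere. The image $Q$ of $q$ is semialgebraic of dimension $N$, and by (3),
$$e(Q)=1-\sum_i\varepsilon_i\chi(K_i)+\sum_i\varepsilon_i=0=e(S^N).$$
Theorem 0(c), applied to semialgebraic sets, gives a semialgebraic bijection $Q\to S^N$. Composing it with $q$, we obtain a semialgebraic surjection
$$\gamma\colon Y\to S^N$$
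each of whose fibers is a point or a copy of some $K_i$.

Let $X$ be the closed unit ball of $\mathbb R^{N+1}$, and define
$$f(x,y)=\begin{cases}0&\text{if }x\text{ lies on the segment }[0,\gamma(y)],\\ 1&\text{otherwise.}\end{cases}\tag{4}$$
For each $y$, the set $\{x:f(x,y)=1\}$ is open in $X$. It is star-shaped about $-\gamma(y)$, hence contractible.

For each $x$, the set $\{y:f(x,y)=0\}$ equals $Y$ if $x=0$, and equals $\gamma^{-1}(x/|x|)$ otherwise. So it is nonempty, compact, and of type $\mathcal A$.

Thus $f$ is l.s.c. in each variable and satisfies all the hypotheses in (b). But
$$\sup_x\inf_yf(x,y)=0,\qquad\inf_y\sup_xf(x,y)=1.$$

Finally, let $\pi\colon X\to Y$ be the projection that forgets the last coordinate, and put $\psi(x,z)=-f(z,\pi(x))$. For $B\subset Y$, the set $\pi^{-1}(B)$ deformation retracts onto $B\times\{0\}$. Hence $\psi$ satisfies all the hypotheses in (c). For every $x$, there is a $z$ with $\psi(x,z)=-1$, so (EP) has no solution. ∎

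*Remarks.* 1. Within this class of functions, one may allow as level sets the contractible sets together with all sets of Euler characteristic $3$. One may instead allow the contractible sets together with all sets of Euler characteristic $4$. One may not allow the contractible sets together with even a single homotopy type of each of these two kinds.

2. The necessity of (a) is asserted only for the classes of functions in (b) and (c). The counterexamples are not separately continuous, and the one for (c) does not satisfy $\psi(z,z)\ge0$.

## 6. COUNTEREXAMPLES

In the examples of this section, the relevant level sets are contractible when nonempty, except for the complements of the fibers in Example 1.

**EXAMPLE 1** (The Fan–Browder theorem). *There is a semialgebraic multimap of the closed unit disc $D$ into itself with open fibers, nonempty open contractible values, and no fixed point.*

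Define $\gamma\colon D\to S^1$ by
$$\gamma(x)=\begin{cases}x/|x|&\text{if }|x|\ge\frac12,\\ \bigl(|x|,\sqrt{1-|x|^2}\bigr)&\text{if }|x|<\frac12,\end{cases}$$
and put
$$F(x)=\{z\in D:|z|>\tfrac12,\ z/|z|\ne\gamma(x)\}.$$
Each $F(x)$ is a slit annulus, so it is open in $D$ and contractible. Clearly $x\notin F(x)$.

Each fiber of $\gamma$ is a closed radial segment together with at most one circle or point. Hence it is closed, and every $F^-(z)$ is open. By Brouwer's theorem, $F$ has no continuous selection either.

So contractibility cannot replace $G$-convexity in [9, Theorems 1 and 2]. Taking $\psi(x,z)=-1$ for $z\in F(x)$ and $\psi(x,z)=0$ otherwise, we also see that the congruence in Theorem 3(ii) cannot be omitted.

**EXAMPLE 2** (Definability). *Theorem 4 fails for nondefinable functions, even when $X$ is a disc and $Y$ is an interval.*

Define $\gamma\colon[0,1]\to S^1$ by $\gamma(1/k)=\exp(2\pi i/(k+1))$ for $k=1,2,\dots$, and by $\gamma(t)=\exp(2\pi it)$ otherwise. This is a bijection. Define $f$ on $D\times[0,1]$ by (4).

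As in the proof of Theorem 6, $f$ is l.s.c. in each variable and all its nonempty level sets are contractible. The two sides of (MP) are $0$ and $1$.

**EXAMPLE 3** (Sion's theorem). *There is a semialgebraic function on a product of two triangles that is u.s.c. in $x$ with contractible nonempty superlevel sets, is l.s.c. and quasi-convex in $y$, and violates* (MP).

Let $X=Y=\Delta_2$, with barycentric coordinates indexed by $1,2,3$. For $y$ in the interior, put $\rho(y)=\min\{y_1,y_2\}/y_3$. Define $f$ by three rules:

- $f(x,y)=0$ if $\operatorname{supp}y\subset\operatorname{supp}x$;
- $f(x,y)=\min\Bigl\{1,\max\Bigl\{0,\dfrac{x_2}{\rho(y)x_1}-1\Bigr\}\Bigr\}$ if $\operatorname{supp}x=\{1,2\}$ and $y$ is interior;
- $f(x,y)=1$ in all other cases.

Let $0\le c<1$. If $\operatorname{supp}x\ne\{1,2\}$, then $\{y:f(x,y)\le c\}$ is the face spanned by $\operatorname{supp}x$. Otherwise it is
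$$\{y: x_2y_3\le(1+c)\,x_1\min\{y_1,y_2\}\}.$$
These sets are closed and convex, so $f$ is l.s.c. and quasi-convex in $y$.

Let $0<c\le1$. If $y$ is not interior, then $\{x:f(x,y)\ge c\}$ is the union of the one or two edges $\{x_i=0\}$ with $i\in\operatorname{supp}y$. If $y$ is interior, it is the boundary of $\Delta_2$ with the open arc
$$\{x: x_3=0,\ 0<x_2<(1+c)\rho(y)x_1\}$$
removed. In both cases it is a closed arc, so $f$ is u.s.c. in $x$. In the same way, the strict superlevel sets for $0\le c<1$ are closed or half-open arcs.

Finally, $f(x,x)=0$ for all $x$, while $\max_xf(x,y)=1$ for all $y$.

Thus "l.s.c." cannot be replaced by "u.s.c." in Theorem 4(i), although upper semicontinuity in $x$ is the usual assumption in the convex theory [13].

**EXAMPLE 4** (Nash's theorem). *Corollary 3 does not extend to games that are not zero-sum.*

Let both players choose points of $[0,1]^2$, and write $s=y_1-\frac12$. Their payoffs are
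$$u_1(x,y)=\begin{cases}x_1&\text{if }s\le0,\\ \max\{x_1,\ 2-x_1-3|x_2/s-1|\}&\text{if }s>0,\end{cases}\qquad u_2(x,y)=-|x-y|^2.$$
Both are semialgebraic and separately continuous. Indeed, for fixed $x$, the second entry of the maximum is less than $x_1$ when $s>0$ is small enough.

For $s>0$, the set $\{x:u_1(x,y)\ge c\}$ is a union of two convex sets. Both contain $(1,s)$ if $c\le1$, and the first is empty if $c>1$. So this set is contractible or empty. All other superlevel sets of a player's payoff in his own variable are convex.

An equilibrium must have $y=x$. If $x_1\le\frac12$, every best reply of the first player has first coordinate $1$. If $x_1>\frac12$, his only best reply is $(0,s)$. Hence there is no equilibrium.

*Remark.* Example 2 is only separately semicontinuous, and our proof of Corollary 3 depends on definability through Fubini's rule. We do not know whether (MP) holds for every separately continuous function on a product of Euclidean balls whose nonempty level sets, as in Corollary 3, are all acyclic.
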